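\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sz}{\mathcal{S}_0^n}
\newcommand{\TV}{\mathrm{TV}}

\title{A Short Analysis of Pseudo-Likelihood Estimation for Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Kandiros and Yao showed that maximum pseudo-likelihood recovers the interaction matrix of an $n$-spin Ising model to Frobenius error $\epsilon$ from about $n^{2+o(1)}/\epsilon^2$ samples, if the matrix has bounded operator norm and the model satisfies a Modified Log-Sobolev Inequality (MLSI). We give a self-contained proof in about two pages. It uses Markov's inequality and one Gaussian conditioning, and needs no concentration inequality for the Ising measure. The MLSI serves only to bound variances of linear functions, and the factor $n^{o(1)}$ becomes a logarithm. Their theorem for bounded-width models follows in a few more lines. For non-zero external fields, we show that the original statement needs a correction, and we prove the corrected statement.
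\end{abstract}

\section{Introduction}

An \emph{Ising model} with interaction matrix $J^*$ and external field $h\in\R^n$ is the distribution
\[
P_{J^*,h}(x)\;\propto\;\exp\Big(\tfrac12x^\top J^*x+h^\top x\Big),\qquad x\in\{-1,1\}^n,
\]
where $J^*$ is symmetric with zero diagonal. The normalizing constant is hard to compute in general. One therefore usually estimates $J^*$ by Besag's \emph{Maximum Pseudo-Likelihood Estimator} (MPLE) \cite{Besag}, which involves only the conditional law of each spin given the others.

Daskalakis, Kandiros and Yao \cite{DKY} proved that roughly $n^2$ independent samples suffice for the MPLE in two classes of models, and deduced guarantees in total variation (TV) distance.

\emph{(i) Models satisfying MLSI.} This is the setting of their main theorem. The proof bounds the first two derivatives of the objective by two-level concentration inequalities \cite{SS}, and then takes a union bound over a shell of matrices.

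\emph{(ii) Models of bounded width.} Here concentration can fail. The proof restores it by conditioning on suitable sets of spins \cite{DDDK}, and controls the conditional means by the matrix Bernstein inequality.

Both proofs spend most of their effort on the dependence among the $n$ spins of one sample. This suggests a question.
\begin{quote}
\emph{When independent samples are available, does the analysis of the MPLE need any concentration property of the Ising measure?}
\end{quote}
We show that it does not. The objective is a sum of $n$ conditional log-likelihoods, one for each row of the matrix. We bound each of them separately and add the bounds.

\section{Results}\label{sec:results}

Let $n\ge2$, and let $\Sz$ be the set of symmetric $n\times n$ matrices with zero diagonal. We write $A_i$ for row $i$ of $A$. The operator and Frobenius norms are $\|A\|_{op}$ and $\|A\|_F$, and the width is $\|A\|_\infty=\max_i\|A_i\|_1$. We observe $l$ independent samples from $P_{J^*,h}$, where $h$ is known. The informal statements below take $h=0$.

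\subsection{Models that satisfy MLSI}

\begin{theorem}[informal, see Theorem~\ref{thm:main}]
Suppose $\|J^*\|_{op}=O(1)$ and the model satisfies MLSI with constant $O(1)$. Given $O(n^2\log(n/\epsilon)/\epsilon^2)$ samples, the MPLE $\hat J$ over any subset of $\Sz$ containing $J^*$ satisfies $\|\hat J-J^*\|_F\le\epsilon$ with high probability.
\end{theorem}

This is the main theorem of \cite{DKY}, with their factor $e^{O(\sqrt{\log n})}$ replaced by $\log n$. The optimizing set need not be convex or bounded.

The formal statement in \cite{DKY} also allows a known field, and claims a bound that depends on it only through $\|h\|_\infty$. (We refer throughout to the arXiv version of November 2025.) Its proof uses $\E[J^*X]=0$, which holds by symmetry when $h=0$ but can fail otherwise. Theorem~\ref{thm:main} allows every field and depends on it through
\[
m=\|\E[J^*X]+h\|_\infty .
\]
It therefore gives the full claim of \cite{DKY} whenever $\E[J^*X]=0$, and more generally whenever $m$ is bounded. With only $\|h\|_\infty$ bounded, that claim is false for every estimator (Proposition~\ref{prop:field}).

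\subsubsection{Application: estimation in TV}

\begin{corollary}[informal, see Corollary~\ref{cor:tv}]
Under the same assumptions, $O(n^2\log(n/\epsilon)/\epsilon^2)$ samples suffice for the MPLE to learn the model within TV distance $\epsilon$.
\end{corollary}

For the Sherrington--Kirkpatrick (SK) model at inverse temperature below $\beta_0\approx0.295$, the bound in \cite{DKY} is about $n^{4+o(1)}/\epsilon^2$. The improvement comes from a separate short lemma, which the main proof does not use.

\subsection{Models of bounded width}

\begin{theorem}[informal, see Theorem~\ref{thm:width}]
Suppose $\|J^*\|_\infty\le M=O(1)$. Given $O(n^2\log(n/\epsilon)/\epsilon)$ samples, the MPLE over matrices of width at most $M$ satisfies $\E\|(\hat J-J^*)X\|_2^2\le\epsilon$ with high probability.
\end{theorem}

This recovers the second theorem of \cite{DKY}.

\section{Related Work}

\noindent\textbf{Analyses of the MPLE.} The closest work is \cite{DKY}, which contains the only earlier proof of the main theorem that we know. Its derivative method descends from single-sample estimation \cite{Chatterjee,DDDK}. We keep two of its ideas: the Hubbard--Stratonovich transform \cite{Hubbard} as a source of anti-concentration, and convexity to rule out distant matrices. Another approach assumes approximate tensorization of entropy for all candidate models \cite{KHR,AJKPV24}, and gives slower rates.

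\medskip
\noindent\textbf{Node-wise regression.} Treating each row as a logistic regression is standard \cite{RWL}. Klivans and Meka \cite{KM} first bound a prediction error and then convert it to parameter error, using a truncated quantity much like our $Q_i$ below; see also \cite{WSD}. Gaitonde and Mossel \cite[Theorem 6.1]{GM} observed that this conversion only needs the local fields to be typically bounded; see also \cite{CK}. These conversions control the largest entry of the error in a row. Lemma~\ref{lem:anti} controls its Euclidean norm, with no loss in the dimension.

\medskip
\noindent\textbf{Classical tools.} Applying Markov's inequality to the square root of a likelihood ratio is the usual route to Hellinger bounds for likelihood estimators \cite{BC,WS,Zhang}. Lemma~\ref{lem:row} is an instance of it. Proving anti-concentration through characteristic functions is also classical \cite{Esseen}.

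\section{Technical Contributions}\label{sec:tech}

Given samples $X^{(1)},\dots,X^{(l)}$, the MPLE over a set $\mathcal R\subseteq\Sz$ minimizes
\[
\phi(J)=\sum_{k=1}^l\sum_{i=1}^n\Big(\log\big(2\cosh(J_iX^{(k)}+h_i)\big)-X_i^{(k)}(J_iX^{(k)}+h_i)\Big).
\]
If $J^*\in\mathcal R$, the minimizer satisfies $\phi(\hat J)\le\phi(J^*)$. We use nothing else about it, and we allow an additive slack of $1$ to cover approximate minimizers.

The first step (Lemma~\ref{lem:row}) holds for every Ising model. It says that moving row $i$ by a vector $a$ increases its average loss by a constant times a prediction error $Q_i(a)$, up to an error of order $n/l$ times a logarithm. The bound is uniform in $a$, so it does not matter how symmetry or the set $\mathcal R$ couples the rows. Adding the $n$ errors gives the rate $n^2/l$. This step replaces the concentration bounds for both derivatives.

The second step (Lemma~\ref{lem:anti}) involves no samples. It shows that $Q_i(a)\gtrsim\|a\|_2^2$ on the unit ball. The obstacle is that a spin with a large local field is nearly frozen. In \cite{DKY} this is handled by bounding the largest local field over all nodes and samples, which costs $e^{O(\sqrt{\log n})}$. We keep the local fields inside an expectation, where Jensen's inequality needs only their first moments.

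\section{Preliminaries}

Throughout, $X\sim P_{J^*,h}$ is independent of the samples, and expectations involving $\hat J$ are over $X$ only. The letter $C$ denotes a sufficiently large absolute constant.

The \emph{local field} $\theta_i=J_i^*X+h_i$ depends only on $X_{-i}=(X_j)_{j\ne i}$. Given $X_{-i}$, the spin $X_i$ equals $s\in\{-1,1\}$ with probability $e^{s\theta_i}/(2\cosh\theta_i)$. It thus has conditional mean $\tanh\theta_i$ and conditional variance $\sech^2\theta_i$. We often use $\sech^2y\ge e^{-2|y|}$.

Let $V_i=\{a\in\R^n:a_i=0\}$. For $a\in V_i$, define the excess loss and the prediction error by
\begin{align*}
L_i(a)&=\log\cosh(\theta_i+a^\top X)-\log\cosh\theta_i-X_i\,a^\top X,\\
Q_i(a)&=\E\big[\sech^2(\theta_i)\min\{1,(a^\top X)^2\}\big].
\end{align*}
Let $F_i(a)$ be the average of $L_i(a)$ over the $l$ samples. Then
\begin{equation}\label{eq:rows}
\phi(J^*+A)-\phi(J^*)=l\sum_{i=1}^nF_i(A_i)\qquad(A\in\Sz).
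\end{equation}
Each $F_i$ is convex, and $F_i(0)=0$. Both $F_i$ and $Q_i$ are $2$-Lipschitz in the $\ell_1$ norm, because $|\tanh|\le1$ and $u\mapsto\min\{1,u^2\}$ is $2$-Lipschitz.

Write $\Ent(g)=\E[g\log g]-\E g\log\E g$. The model satisfies MLSI$(\rho)$, called Glauber-MLSI$(\rho)$ in \cite{DKY}, if every function $f$ of $X$ obeys
\begin{equation}\label{eq:mlsi}
\Ent(e^f)\le\rho\sum_{i=1}^n\E\Cov(e^f,f\mid X_{-i}).
\end{equation}
Take $f=t\,a^\top X$, divide by $t^2$, and let $t\to0$. The left side tends to $\frac12\Var(a^\top X)$, and the right side tends to $\rho\sum_ia_i^2\,\E\sech^2\theta_i$. Hence
\begin{equation}\label{eq:var}
\Var(a^\top X)\le2\rho\|a\|_2^2\qquad(a\in\R^n).
\end{equation}
The main proof uses MLSI only through \eqref{eq:var}.

\section{Learning under MLSI}

\subsection{A lower bound on the loss of each row}

\begin{lemma}\label{lem:row}
Consider any Ising model. Let $B\ge1$ and $\eta,\delta\in(0,1)$, and suppose
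\[
l\ge\frac8\eta\Big(n\log\frac{9Bn}{\eta}+\log\frac1\delta\Big).
\]
With probability at least $1-\delta$, we have $F_i(a)\ge Q_i(a)/16-\eta$ for all $i$ and all $a\in V_i\cap[-B,B]^n$.
\end{lemma}

\begin{proof}
Fix $i$ and $a\in V_i$. Both $\theta=\theta_i$ and $u=a^\top X$ are determined by $X_{-i}$. Summing over the two values of $X_i$ gives
\[
\E\big[e^{-L_i(a)/2}\mid X_{-i}\big]^2
=\frac{\cosh^2(\theta+u/2)}{\cosh\theta\,\cosh(\theta+u)}
=1-\frac{\sinh^2(u/2)}{\cosh\theta\,\cosh(\theta+u)}.
\]
Since $\cosh(\theta+u)\le e^{|u|}\cosh\theta$, the last fraction is at least
\[
\tfrac14\sech^2(\theta)\,(1-e^{-|u|})^2\ge\tfrac1{16}\sech^2(\theta)\min\{1,u^2\}.
\]
Using $\sqrt{1-z}\le1-z/2$ and averaging over $X_{-i}$, we obtain
\[
\E\, e^{-L_i(a)/2}\le1-Q_i(a)/32\le e^{-Q_i(a)/32}.
\]
The samples are independent, so $\E\, e^{-lF_i(a)/2}\le e^{-lQ_i(a)/32}$. By Markov's inequality,
\[
\Pr\big[F_i(a)\le Q_i(a)/16-\eta/4\big]\le e^{-l\eta/8}.
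\]

Now take a union bound over all $i$ and all $a\in V_i\cap[-B,B]^n$ whose coordinates are multiples of $\eta/(4n)$. There are at most $n(9Bn/\eta)^{n-1}\le(9Bn/\eta)^n$ such pairs. So with probability at least $1-\delta$, we have $F_i-Q_i/16\ge-\eta/4$ at all these grid points. Every point of $V_i\cap[-B,B]^n$ is within $\ell_1$ distance $\eta/4$ of a grid point, and $F_i-Q_i/16$ is $3$-Lipschitz. The claim follows.
\end{proof}

\subsection{Anti-concentration of linear functions}

\begin{lemma}\label{lem:anti}
Suppose $\|J^*\|_{op}\le\lambda$ with $\lambda\ge1$, and $\E|\theta_j|\le b$ for all $j$. Put $\kappa=e^{-4b-8\lambda}/16$. Then $Q_i(a)\ge\kappa\|a\|_2^2$ for all $i$ and all $a\in V_i$ with $\|a\|_2\le1$.
\end{lemma}

\begin{proof}
We first make the spins independent by the Hubbard--Stratonovich transform. Let $K=J^*+\lambda I\succeq0$, let $G\sim\mathcal N(0,I_n)$ be independent of $X$, and set
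\[
W=K^{1/2}X+G,\qquad Y=K^{1/2}W+h.
\]
Since $x^\top Kx-x^\top J^*x$ is constant on the cube, Bayes' rule gives
\[
\Pr[X=x\mid W]\;\propto\;\exp\Big(\tfrac12x^\top Kx+h^\top x-\tfrac12\|W-K^{1/2}x\|_2^2\Big)\;\propto\;e^{Y^\top x}.
\]
So, given $W$, the spins are independent with means $\tanh Y_j$ and variances $v_j=\sech^2Y_j$. Also $Y_j=\theta_j+\lambda X_j+(K^{1/2}G)_j$, and the last term is centered with variance $K_{jj}=\lambda$. Thus $\E|Y_j|\le b+2\lambda$. By Jensen's inequality,
\begin{equation}\label{eq:pair}
\E[v_iv_j]\ge\E\, e^{-2|Y_i|-2|Y_j|}\ge e^{-4b-8\lambda}=16\kappa.
\end{equation}

Next let $T=\min\{1,(a^\top X)^2\}$ and $S=\sum_ja_j^2v_j\le1$. Conditional independence gives
\[
\E[\cos(a^\top X)\mid W]\le\prod_j\big|\E[e^{\mathrm{i}a_jX_j}\mid W]\big|
=\prod_j\big(1-v_j\sin^2a_j\big)^{1/2}\le e^{-S/4}\le1-\frac S8,
\]
where we used $\sin^2t\ge t^2/2$ for $|t|\le1$. Since $\min\{1,u^2\}\ge(1-\cos u)/2$, it follows that $\E[T\mid W]\ge S/16$.

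Finally, $T$ and $\theta_i$ are functions of $X_{-i}$, because $a_i=0$ and $J^*_{ii}=0$. Given $W$ and $X_{-i}$, the spin $X_i$ has variance $v_i$, so its mean squared distance from $\tanh\theta_i$ is at least $v_i$. Together with \eqref{eq:pair}, this gives
\[
Q_i(a)=\E\big[(X_i-\tanh\theta_i)^2\,T\big]\ge\E[v_iT]\ge\frac{\E[v_iS]}{16}
=\frac1{16}\sum_ja_j^2\,\E[v_iv_j]\ge\kappa\|a\|_2^2.\qedhere
\]
\end{proof}

\subsection{The Frobenius norm guarantee}

\begin{theorem}\label{thm:main}
Let $\lambda,\rho\ge1$ and $\epsilon,\delta\in(0,1)$. Suppose $\|J^*\|_{op}\le\lambda$ and $P_{J^*,h}$ satisfies MLSI$(\rho)$, or merely \eqref{eq:var}. Let $m=\max_i|\E\theta_i|$, which is zero when $h=0$. If
\[
l\ge e^{C(m+\lambda\sqrt\rho)}\cdot\frac{n^2\log(n/\epsilon)+n\log(1/\delta)}{\epsilon^2},
\]
then with probability at least $1-\delta$, every $\hat J\in\Sz$ with $\phi(\hat J)\le\phi(J^*)+1$ satisfies
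\[
\|\hat J-J^*\|_F^2+\big\|\E[(\hat J-J^*)X]\big\|_2^2\le\epsilon^2.
\]
In particular, this holds for the MPLE over any set $\mathcal R\subseteq\Sz$ containing $J^*$.
\end{theorem}

\begin{proof}
Each row of $J^*$ has Euclidean norm at most $\lambda$. By \eqref{eq:var}, Lemma~\ref{lem:anti} applies with $b=m+\lambda\sqrt{2\rho}$. Define a norm $N$ and a constant $\gamma$ by
\[
N(a)^2=\|a\|_2^2+(\E\,a^\top X)^2,\qquad\gamma=\frac{\kappa e^{-2b}}{112\rho}.
\]
With $A=\hat J-J^*$, the quantity to be bounded is $\sum_iN(A_i)^2$. We claim that
\begin{equation}\label{eq:QN}
Q_i(a)/16\ge\gamma N(a)^2\qquad\text{for all }a\in V_i\text{ with }N(a)\le1.
\end{equation}
For $h=0$ this is immediate from Lemma~\ref{lem:anti}, since $\E X=0$. In general, put $u=a^\top X$. As $|\E u|\le1$, we have $|\E u|\le\min\{1,|u|\}+|u-\E u|$. Square this, multiply by $\sech^2\theta_i\le1$, and take expectations. Jensen's inequality gives $\E\sech^2\theta_i\ge e^{-2b}$, so by \eqref{eq:var},
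\[
e^{-2b}(\E u)^2\le2Q_i(a)+4\rho\|a\|_2^2.
\]
Since $\|a\|_2^2\le Q_i(a)/\kappa$, we get $N(a)^2\le7\rho e^{2b}Q_i(a)/\kappa$, which is \eqref{eq:QN}.

Apply Lemma~\ref{lem:row} with $B=1$ and $\eta=\gamma\epsilon^2/(2n)$. Its condition on $l$ holds because $1/\gamma=e^{O(m+\lambda\sqrt\rho)}$. On the event of that lemma, \eqref{eq:QN} gives $F_i(a)\ge\gamma N(a)^2-\eta$ whenever $N(a)\le1$. If $N(a)>1$, then convexity and $F_i(0)=0$ give
\[
F_i(a)\ge N(a)\,F_i\big(a/N(a)\big)\ge N(a)(\gamma-\eta)\ge\gamma-\eta.
\]
Thus $F_i(a)\ge\gamma\min\{1,N(a)^2\}-\eta$ for all $i$ and all $a\in V_i$. Summing over the rows of $A$, and using \eqref{eq:rows} and $1/l<\eta$, we find
\[
\gamma\sum_{i=1}^n\min\{1,N(A_i)^2\}\le n\eta+\frac1l\le\gamma\epsilon^2.
\]
Since $\epsilon<1$, none of the minima equals $1$. Hence $\sum_iN(A_i)^2\le\epsilon^2$.
\end{proof}

\section{Learning under Bounded Width}

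For this class, Lemma~\ref{lem:row} alone is enough.

\begin{theorem}\label{thm:width}
Let $M\ge1$ and $\epsilon,\delta\in(0,1)$. Suppose $h=0$, $\|J^*\|_\infty\le M$, and
\[
l\ge e^{CM}\cdot\frac{n^2\log(n/\epsilon)+n\log(1/\delta)}{\epsilon}.
\]
With probability at least $1-\delta$, every $\hat J\in\Sz$ with $\|\hat J\|_\infty\le M$ and $\phi(\hat J)\le\phi(J^*)+1$ satisfies $\E\|(\hat J-J^*)X\|_2^2\le\epsilon$.
\end{theorem}

\begin{proof}
Let $A=\hat J-J^*$. We always have $|\theta_i|\le M$ and $|A_iX|\le\|A_i\|_1\le2M$. Hence $Q_i(A_i)/16\ge\gamma\,\E(A_iX)^2$ with $\gamma=e^{-2M}/(64M^2)$. Apply Lemma~\ref{lem:row} with $B=2M$ and $\eta=\gamma\epsilon/(2n)$, and sum over the rows. By \eqref{eq:rows}, $\gamma\,\E\|AX\|_2^2\le n\eta+1/l\le\gamma\epsilon$.
\end{proof}

Both theorems are now proved. The last two sections are complements to them.

\section{Application: Learning in TV}

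The dimension-free comparison of TV and Frobenius distance in \cite{DKY} assumes MLSI along the whole segment between two matrices. It is enough to assume it at one endpoint. The proof is the exponential integrability argument of Bobkov and G\"otze \cite{BG}, applied to a quadratic form.

\begin{lemma}\label{lem:tv}
If $P_{J^*,0}$ satisfies MLSI$(\rho)$, then $\TV(P_{J^*+A,0},P_{J^*,0})\le16\rho\|A\|_F$ for every $A\in\Sz$.
\end{lemma}

\begin{proof}
We may assume $16\rho\|A\|_F\le1$. Given $X_{-i}$, let $f_\pm$ be the values of $f$ at $X_i=\pm1$, let $p_\pm$ be their conditional probabilities, and put $D_if=f_+-f_-$. Then
\[
\Cov(e^f,f\mid X_{-i})=p_+p_-(e^{f_+}-e^{f_-})D_if\le(D_if)^2\,\E[e^f\mid X_{-i}].
\]
So \eqref{eq:mlsi} implies $\Ent(e^f)\le\rho\,\E[e^f\sum_i(D_if)^2]$. We use this twice.

First take $f=t\,a^\top X$ and $\psi(t)=\log\E e^f$. The inequality reads $(\psi(t)/t)'\le4\rho\|a\|_2^2$. Integrating over $(0,1]$ and using $\E X=0$ gives Herbst's bound $\E e^{a^\top X}\le e^{4\rho\|a\|_2^2}$.

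Next take $f=\frac12X^\top AX$. Let $\nu=P_{J^*+A,0}$ and $d=\mathrm{KL}(\nu\,\|\,P_{J^*,0})=\Ent(e^f)/\E e^f$. Since $D_if=2A_iX$, the inequality and the Gibbs variational principle give
\[
2d\le8\rho\,\E_\nu\|AX\|_2^2\le d+\log\E e^{8\rho\|AX\|_2^2}.
\]
Let $G\sim\mathcal N(0,I_n)$ be independent of $X$, and let $\sigma_j$ be the eigenvalues of $A$. By Herbst's bound,
\[
d\le\log\E e^{4\sqrt\rho\,G^\top AX}\le\log\E e^{64\rho^2\|AG\|_2^2}
=-\frac12\sum_j\log(1-128\rho^2\sigma_j^2)\le128\rho^2\|A\|_F^2,
\]
where we used $128\rho^2\sigma_j^2\le1/2$. Pinsker's inequality $\TV\le\sqrt{d/2}$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:tv}
Let $\lambda,\rho\ge1$ and $\epsilon,\delta\in(0,1)$. Suppose $h=0$, $\|J^*\|_{op}\le\lambda$, and MLSI$(\rho)$ holds. If
\[
l\ge e^{C\lambda\sqrt\rho}\cdot\frac{n^2\log(n/\epsilon)+n\log(1/\delta)}{\epsilon^2},
\]
then in time polynomial in $n$, $l$ and $\lambda$ one can compute $\hat J$ such that $\TV(P_{\hat J,0},P_{J^*,0})\le\epsilon$ with probability at least $1-\delta$.
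\end{corollary}

\begin{proof}
Use projected gradient descent to minimize the convex function $\phi$, to additive error $1$, over matrices in $\Sz$ with entries in $[-\lambda,\lambda]$. Apply Theorem~\ref{thm:main} with accuracy $\epsilon/(16\rho)$, and then Lemma~\ref{lem:tv}.
\end{proof}

In the SK model, the entries of $J^*$ above the diagonal are independent $\mathcal N(0,\beta^2/n)$. For fixed $\beta<\beta_0\approx0.295$, with probability $1-o(1)$ we have $\|J^*\|_{op}=O(1)$, and MLSI holds with a constant depending only on $\beta$ \cite{AKV}. So $O(n^2\log(n/\epsilon)/\epsilon^2)$ samples suffice in this range.

\section{Discussion of the External Field}

The parameter $m$ in Theorem~\ref{thm:main} cannot be replaced by $\|h\|_\infty$. A bounded field can freeze two spins through their neighbors, and the interaction between those two spins is then invisible.

\begin{proposition}\label{prop:field}
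Let $n\ge3$ and $h=(1,\dots,1)$. There are two matrices in $\Sz$ of operator norm at most $1/3$, whose models satisfy MLSI with an absolute constant, with the following property. Any estimator that has Frobenius error at most $1/12$ with probability at least $2/3$ under both models needs $l\ge\frac19e^{\sqrt{n-2}/8}$ samples.
\end{proposition}

\begin{proof}
Put $s=1/(8\sqrt{n-2})$. For $t\in\{0,1/8\}$, let $J^t\in\Sz$ have $J^t_{12}=t$ and $J^t_{1j}=J^t_{2j}=s$ for $j\ge3$, with all other entries above the diagonal zero. Then $\|J^t\|_{op}\le(1+\sqrt2)/8<1/3$.

By \cite[Theorem 12]{AJKPV21}, an Ising model with $0\preceq J\preceq(1-\alpha)I$ and any field satisfies MLSI$(O(1/\alpha))$. Adding $I/3$ to $J^t$ does not change the model, so this applies with $\alpha=1/3$.

Summing out the spins $j\ge3$ shows that the law of $(X_1,X_2)$ is proportional to
\[
e^{tx_1x_2+x_1+x_2}\cosh^{n-2}\big(1+s(x_1+x_2)\big).
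\]
The first factor is largest at $(1,1)$. Moreover $\cosh(1-2s)\le\cosh1\le e^{-s}\cosh(1+2s)$, because $\tanh1>1/2$. So under either model, the event $X_1=X_2=1$ fails with probability at most $p=3e^{-s(n-2)}=3e^{-\sqrt{n-2}/8}$.

Conditioned on this event, the two models coincide. The laws of $l$ samples are therefore within TV distance $lp$. The two matrices are at Frobenius distance $\sqrt2/8>2/12$, so an estimator as in the statement forces $lp\ge1/3$.
\end{proof}

\end{document}
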